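# On the Sharp Privacy Cost of Momentum in Non-Convex Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinetic Langevin dynamics is the continuous-time model of noisy gradient descent with momentum. Its equilibrium is differentially private, but on a non-convex loss it may take exponentially long to get there. We determine how much its current state can reveal in the meantime. Consider $n$ records, a $G$-Lipschitz loss with values in $[0,1]$, inverse temperature $\beta\ge1$, friction $\gamma$, and initialization from a Gaussian prior. We prove that at every time the state satisfies Gaussian differential privacy with parameter
$$O\!\left(\frac{\beta^{3/2}}{n}\Big(1+\frac G\gamma\Big)\right).$$
The bound is independent of dimension and needs no convexity, Hessian bound or mixing assumption. It also bounds uniform stability and the expected generalization gap. We then show that the privacy bound is attained at every friction, by a three-dimensional loss whose dependence on the data is hidden in a region of exponentially small equilibrium mass. Low friction therefore has a worst-case privacy cost of order $G/\gamma$, although friction has no effect on the equilibrium.

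## 1 Introduction

Adding noise to gradient descent turns it into a sampler. With momentum, the resulting process is kinetic Langevin dynamics, and its equilibrium is the Gibbs distribution of the training loss. This distribution is the exponential mechanism (McSherry and Talwar, 2007). For a loss in $[0,1]$, one draw from it is $2\beta/n$-differentially private, whatever the shape of the loss.

A non-convex training run need not come near equilibrium, however. Ananth and Yue (2026) showed, for learned interatomic potentials, that two energies can have almost identical Gibbs distributions and almost disjoint kinetic Langevin laws at finite times. Their idea is to place the difference between the energies where the trajectory travels but the equilibrium has no mass. The training losses of two neighboring datasets are also a pair of nearby energies, and for them such a separation is a privacy violation.

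This leads to the question we study: *How much can one record change the law of kinetic Langevin dynamics on a non-convex loss, in the worst case over all running times?* Three existing approaches each leave it open. Composition and Girsanov arguments decay as $1/n$ but grow with the running time. Comparison with equilibrium involves relaxation times that can be exponential in $\beta$. Monotonicity of relative entropy is uniform in time, but gives a generalization bound of order $\sqrt{\beta/n}$ and no privacy guarantee that improves with $n$.

We answer the question up to an absolute constant. Our contributions are:

- **Kinetic leakage.** We construct losses for which the privacy parameter is at least of order $\beta^{3/2}(1+G/\gamma)/n$, while the equilibria agree up to $e^{-\Omega(\beta)}$ (Theorem 4.1). At low friction the leak comes from a resonance between two oscillators.
- **A matching guarantee at all times.** Uniform control of the energy and the force controls the finite-time law, with no dependence on time, dimension or curvature (Theorem 4.2).
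- **Privacy and generalization with momentum.** We obtain the sharp worst-case privacy rate, and a time-uniform $O(1/n)$ generalization bound with polynomial constants (Corollary 4.3).

The results concern the continuous-time process with full gradients. The lower bound is a worst-case construction and makes no claim about typical losses.

## 2 Related work

Mou et al. (2018) proved stability bounds of order $\sqrt T/n$ for non-convex Langevin algorithms, and Li, Luo and Qiao (2020) extended them to momentum methods. The latter also gave a time-uniform $1/n$ bound for bounded Lipschitz losses with a Gaussian prior. That bound is for overdamped dynamics and carries a factor $e^{4\beta}$. Gao, Gürbüzbalaban and Zhu (2022) analyze momentum by comparison with the Gibbs distribution, following Raginsky, Rakhlin and Telgarsky (2017).

The closest time-uniform result that covers our process is that of Harel et al. (2025). They bound the generalization gap by $O(\sqrt{(\beta+\log n)/n})$ for any Markov process with a Gibbs equilibrium, started from the prior. They need no Lipschitz assumption. Our bound is smaller once $n\gg\beta^2(1+G/\gamma)^2$, and it holds for every pair of neighboring datasets.

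Time-uniform privacy is well understood for convex losses (Chourasia et al., 2021; Altschuler and Talwar, 2022; Bok et al., 2024). Asoodeh and Diaz (2023) treat non-convex losses on bounded domains. Bertazzi et al. (2025) describe time-uniform non-convex privacy as an open problem and address it for unadjusted Langevin algorithms. All these results concern first-order dynamics.

The closeness of the equilibria in Theorem 4.1 uses the hidden-region construction of Ananth and Yue (2026), which extends that of Cao et al. (2026). Their perturbation is large on a small set. One record can only make a uniformly small perturbation, and our lower bound rests on a clock that accumulates a small bias. Their sufficient conditions control the finite-time law through a log-Sobolev inequality. Theorem 4.2 needs no such inequality.

Several other ideas are borrowed. Bounding a response by entropy production is a theme of stochastic thermodynamics (Ptaszyński et al., 2024), and Pietzonka (2022) showed that inertia can break precision bounds of this type. We use doubling of variables (Kruzhkov, 1970), Bellman functions of the kind used for symmetric semigroups (Carbonaro and Dragičević, 2017), and correctors from averaging theory (Pavliotis and Stuart, 2008).

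## 3 Background

### 3.1 Setup and notation

A loss is *admissible* if every $\ell(\cdot\,;\zeta):\mathbb R^d\to[0,1]$ is continuously differentiable and $G$-Lipschitz. A dataset $S=(\zeta_1,\dots,\zeta_n)$ has energy
$$U_S=\frac\beta n\sum_{i=1}^n\ell(\cdot\,;\zeta_i).$$
Datasets are *neighbors* if they differ in one record. The letters $c,C$ denote positive absolute constants that may change between lines, and $a\lesssim b$ means $a\le Cb$.

### 3.2 Kinetic Langevin dynamics

Given an energy $U$ and a prior covariance $\Sigma\succ0$, put $V(x)=\frac12x^\top\Sigma^{-1}x+U(x)$ and consider
$$dx_t=p_t\,dt,\qquad dp_t=-\nabla V(x_t)\,dt-\gamma p_t\,dt+\sqrt{2\gamma}\,dB_t. \tag{1}$$
The process starts from $\nu=\mathcal N(0,\Sigma)\otimes\mathcal N(0,I_d)$. When $\nabla U$ is bounded, Girsanov's theorem gives a unique weak solution. We write $\nu_T^U$ for the law of $(x_T,p_T)$ and $\pi^U\propto e^{-V(x)-|p|^2/2}$ for the equilibrium. When $U=U_S$ we write $\nu_T^S$ and $\pi^S$.

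### 3.3 Gaussian differential privacy

Let $\Phi$ be the standard normal distribution function. Define
$$d_\Phi(P,Q)=\sup_{0\le f\le1}\big|\Phi^{-1}(\mathbb E_Pf)-\Phi^{-1}(\mathbb E_Qf)\big|,$$
where equal infinite values have difference zero. This distance satisfies the triangle inequality, and $\mathrm{TV}\le d_\Phi/\sqrt{2\pi}$.

An algorithm is $\mu$-Gaussian differentially private ($\mu$-GDP) if its output laws on neighbors are within $\mu$ in $d_\Phi$. It is then $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$ (Dong, Roth and Su, 2022). We study
$$\mu^\star(\beta,n,G,\gamma)=\sup d_\Phi(\nu_T^S,\nu_T^{S'}),$$
where the supremum is over dimensions, covariances, admissible losses, neighbors $S,S'$ and times $T\ge0$.

## 4 Results

We first show how much the dynamics can leak, and then show that it never leaks more. Table 1 compares the rates.

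| Result | Quantity | Order | Uniform in time |
|---|---|---|---|
| Girsanov's theorem | Privacy, upper bound | $\beta G\sqrt{T/\gamma}\,/n$ | No |
| Harel et al. (2025) | Generalization, upper bound | $\sqrt{(\beta+\log n)/n}$ | Yes |
| Theorem 4.1 | Privacy, lower bound | $\beta^{3/2}(1+G/\gamma)/n$ | Attained at one time |
| Corollary 4.3 | Privacy and generalization, upper bound | $\beta^{3/2}(1+G/\gamma)/n$ | Yes |

*Table 1: Bounds for the dynamics (1) with $\beta\ge1$.*

### 4.1 Kinetic leakage under exponentially close equilibria

**Theorem 4.1.** *There is an absolute constant $\beta_0$ with the following property. Let $\beta\ge\beta_0$, $G,\gamma>0$ and $n\ge\beta(1+G/\gamma)$. There exist a smooth admissible loss on $\mathbb R^3$, a covariance $\Sigma$, a time $T$, and a chain of neighboring datasets $S_0,\dots,S_k$ such that:*

1. *$\mathrm{TV}(\pi^{S_i},\pi^{S_j})\le e^{-c\beta}$ for all $i,j$, and $\|U_{S_k}-U_{S_0}\|_\infty\le C/(1+G/\gamma)$.*
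2. *$\mathrm{TV}(\nu_T^{S_0},\nu_T^{S_k})\ge1-e^{-c\beta}$.*
3. *For some $i$,*
$$d_\Phi(\nu_T^{S_i},\nu_T^{S_{i+1}})\ge c\,\frac{\beta^{3/2}}n\Big(1+\frac G\gamma\Big).$$

*Parts 2 and 3 hold even if only the position is released.*

**Proof sketch.** One coordinate slides down a ramp of height $\Theta(\beta)$. Its position is a clock, and a constant relative error in that clock has probability $e^{-\Omega(\beta)}$. The data act only on the upper part of the ramp, which the equilibrium almost never visits.

At high friction, ripples of constant height change the speed of the clock. At low friction a much smaller energy suffices. The sliding coordinate periodically stiffens and relaxes a fast oscillator, which creates drag. A data-dependent coupling of size $O(\gamma/G)$ swaps the energy of this oscillator with that of a resonant partner once per cycle. The swap changes the drag by a constant. Appendix B gives the proof.

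### 4.2 Sufficient conditions

**Theorem 4.2.** *Let $U,\hat U:\mathbb R^d\to[0,\beta]$ be continuously differentiable with bounded gradients. For all $\Sigma\succ0$, $\gamma>0$ and $T\ge0$,*
$$d_\Phi(\nu_T^U,\nu_T^{\hat U})\le C\sqrt{1+\beta}\,\Big(\|\hat U-U\|_\infty+\frac1\gamma\|\nabla\hat U-\nabla U\|_\infty\Big).$$

The force term cannot be dropped. As $\gamma\to0$, the energy difference in Theorem 4.1 vanishes while the laws remain almost disjoint.

**Proof sketch.** We differentiate the probability of an event along the segment from $U$ to $\hat U$. The derivative is a time integral that is linear in a momentum gradient. Entropy bounds the time integral of the *square* of that gradient, so Cauchy–Schwarz loses a factor $\sqrt T$. Integrating by parts in position would introduce position gradients. The noise does not control these, and the usual hypocoercive remedy (Villani, 2009) needs a bound on the Hessian.

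We instead compare the process at time $s+r$ with its momentum reversal at time $s-r$. As $r$ varies, the same Hamiltonian flow transports both, so the position gradients cancel. Up to a quadratic error, this turns the response into a time increment of the semigroup (Appendix C). A second use of the same comparison shows that these increments decay as $1/t$ (Appendix D). Summation by parts then removes the dependence on $T$ (Appendix E).

**Corollary 4.3.** *For every admissible loss and every $T$, releasing $(x_T,p_T)$ is $\mu$-GDP with*
$$\mu=C\,\frac{\beta\sqrt{1+\beta}}n\Big(1+\frac G\gamma\Big).$$
*For i.i.d. data, the expected generalization gap of $x_T$ is at most $\mu$ for every test loss with values in $[0,1]$. If $\beta\ge\beta_0$ and $n\ge\beta(1+G/\gamma)$, then*
$$\mu^\star(\beta,n,G,\gamma)=\Theta\!\left(\frac{\beta^{3/2}}n\Big(1+\frac G\gamma\Big)\right).$$

*Proof.* Neighboring energies differ by at most $\beta/n$, and their gradients by at most $2\beta G/n$. Theorem 4.2 gives privacy. It also bounds total variation, hence uniform stability, which bounds the expected gap (Hardt, Recht and Singer, 2016). Theorem 4.1 gives the lower bound. ∎

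**Remark 4.4.** Optimization papers often use the force $-\nabla V/\beta$, friction $\gamma_0$ and noise $\sqrt{2\gamma_0/\beta}$. Rescaling time and velocity gives (1) with $\gamma=\gamma_0\sqrt\beta$. In that normalization the rate is $(\beta^{3/2}+\beta G/\gamma_0)/n$.

## 5 Conclusion

On bounded Lipschitz losses, kinetic Langevin dynamics has a privacy guarantee that holds at all times, whether or not the process has mixed. Compared with the $O(\beta/n)$ guarantee at equilibrium, stopping early costs a factor $\sqrt\beta$ and low friction costs a further factor $G/\gamma$. Both factors are necessary for Gaussian differential privacy. We have not shown that they are necessary for the generalization gap. Discretizations with a fixed step size are also outside our analysis.

## Appendix A: Technical preliminaries

The change of variables $(x,t)\mapsto(\gamma x,\gamma t)$ turns (1) into the same equation with unit friction, and divides position gradients by $\gamma$. **We therefore take $\gamma=1$ in all proofs.**

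### A.1 A maximal inequality

**Lemma A.1.** *Let $a,M>0$. Suppose an Itô process $S_t$ has drift at most $a-b_t$ and quadratic variation rate at most $M(a+b_t)$, where $b_t\ge0$. Then*
$$\mathbb P\Big(\sup_{t\le T}(S_t-S_0)\ge3aT\Big)\le e^{-2aT/M}.$$

*Proof.* By Itô's formula, $\exp\big(\frac2M(S_t-S_0-2at)\big)$ is a nonnegative local supermartingale starting at one. Apply Ville's maximal inequality. ∎

### A.2 Semigroup calculus

This notation is used in Appendices C–E. Let $C_b^\infty$ denote the smooth functions that are bounded together with each derivative. Fix $U\in C_b^\infty$. Unlabeled integrals and $L^r$ norms are with respect to $\pi=\pi^U$.

In those appendices **$\nabla$ is the momentum gradient**, and $\nabla_x$ is the position gradient. Put
$$\nabla^*J=-\operatorname{div}_pJ+p\cdot J,\qquad \mathsf H=p\cdot\nabla_x-\nabla_xV\cdot\nabla,$$
$$\mathsf D=\partial_s+\mathsf H,\qquad \mathsf Rg(x,p)=g(x,-p).$$
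Then $\nabla^*$ is the adjoint of $\nabla$, and $\nabla^*(gJ)=g\nabla^*J-\nabla g\cdot J$. The operator $\mathsf H$ is antisymmetric. The flip $\mathsf R$ preserves $\pi$ and anticommutes with $\mathsf H$ and $\nabla$. The Gaussian Poincaré inequality in $p$ gives
$$\|g-\mathsf Rg\|_2^2\le4\|\nabla g\|_2^2. \tag{2}$$

The semigroup $P_t$ of (1) has generator $\mathsf H-\nabla^*\nabla$ and adjoint $P_t^*=\mathsf RP_t\mathsf R$. The noise is additive and the drift has bounded derivatives. Hence $P_t$ preserves $C_b^\infty$, with bounds locally uniform in $t$. Since $\pi$ has Gaussian tails, the differentiations and integrations by parts below are justified. These qualitative bounds enter no estimate.

For $f,v\in C_b^\infty$, the functions $f_s=P_{T-s}f$ and $v_s=P_s^*v$ satisfy
$$\mathsf Df=\nabla^*\nabla f,\qquad \mathsf Dv=-\nabla^*\nabla v,\qquad \mathsf D(vf)=\nabla^*(v\nabla f-f\nabla v). \tag{3}$$
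A *solution* is a linear combination of time shifts of functions like $f_s$. A *weight* is a $C^1$ function $\rho_s(x,p)\ge0$ with
$$\mathsf D\rho=\nabla^*J+\sigma,$$
where $\rho,J,\sigma$ and the first $(x,p)$-derivatives of $\rho$ and $J$ are bounded and continuous on bounded time intervals. We use $0/0=0$ and write
$$[D]_s=D(s)+D(s+1)+D(s+2)+\int_s^{s+2}D(t)\,dt.$$

## Appendix B: Proof of the kinetic-leakage theorem

Here positions are $(x,y)\in\mathbb R\times\mathbb R^2$, momenta are $(p,q)$, and $L$ is the generator.

### B.1 Two clocks

**Lemma B.1.** *For each $G>0$ there are $\lambda\in(0,G]$, $\omega>0$, distinct speeds $s_0,s_1\in(0,3\lambda/2]$, and smooth functions $U_0,W$ with*
$$|U_0|\le C,\qquad|\nabla U_0|\le CG,\qquad|W|\le\frac C{1+G},\qquad|\nabla W|\le\frac{CG}{1+G},$$
*such that the following holds. Let $\beta\ge\beta_0$, $T=\beta/(480\lambda^2)$ and $\Sigma=\operatorname{diag}(T,\omega^{-2},\omega^{-2})$. For $z\in\{0,1\}$, run (1) from $\nu$ with total potential*
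$$V_z=-\lambda x+\tfrac12\omega^2|y|^2+U_0+zW.$$
*Then*
$$\mathbb P\Big(\sup_{t\le T}|x_t-s_zt|\ge\tfrac13|s_0-s_1|T\Big)\le Ce^{-c\beta}.$$

*Proof.* Let $R$ be a large absolute constant, fixed below. Until then, $c$ and $C$ do not depend on $R$. Fix a smooth cutoff $\vartheta:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $[-2,2]$.

**Construction for $G\ge R^3$.** Put $\lambda=R^3$, $\omega=G$, $\theta=x/\lambda$ and $Y=\omega y$. Fix smooth 1-periodic functions $\Omega\ge1$ and $\chi\ge0$. Within one period, $\Omega-1$ is nonzero and supported in $(0,\frac12)$, while $\chi$ is supported in $(\frac12,1)$ and $\int_0^1\chi=\pi$. Take $\|\Omega-1\|_{C^1}$ to be a sufficiently small absolute constant. Define
$$U_0=\tfrac12(\Omega(\theta)^2-1)\,Y_1^2\,\vartheta\Big(\frac{|Y|^2}{8R}\Big),\qquad W=\frac{\chi(\theta)}\omega\,Y_1Y_2\,\vartheta\Big(\frac{|Y|^2}{8R}\Big).$$
The stated bounds on $U_0$ and $W$ hold once $R$ is fixed. Write $\mathcal U(\theta,Y)=\frac12|Y|^2+U_0+zW$.

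**Energy bound.** Let
$$\mathcal E=1+\tfrac12(p-\lambda)^2+\tfrac12|q|^2+\mathcal U+\frac{Y\cdot q}{2\omega}.$$
Direct calculation gives
$$L\mathcal E=3-(p-\lambda)^2-\tfrac12|q|^2-\tfrac12Y\cdot\nabla_Y\mathcal U+\partial_\theta\mathcal U-\frac{Y\cdot q}{2\omega}.$$
The contributions of $U_0+zW$ to $\mathcal U$, $Y\cdot\nabla_Y\mathcal U$ and $\partial_\theta\mathcal U$ are bounded by a small multiple of $|Y|^2$, uniformly in large $R$. Therefore
$$\mathcal E\ge1+\tfrac14\big((p-\lambda)^2+|q|^2+|Y|^2\big),\qquad L\mathcal E\le C-c\mathcal E,\qquad|L\mathcal E|+|\nabla_{p,q}\mathcal E|^2\le C\mathcal E.$$
Put $N=\sqrt{R^2+\mathcal E^2}$ and $b=\mathcal E\,\mathbf 1\{\mathcal E\ge R\}$. The chain rule gives
$$LN\le\frac{C\mathcal E-c\mathcal E^2}N\le\frac CR-cb. \tag{4}$$

**Averaging.** On $\{\mathcal E\le2R\}$ the cutoffs equal one. There, on functions of $(\theta,Y,q)$,
$$L=\omega\mathsf F+L_1+(p/\lambda-1)\partial_\theta,$$
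where
$$\mathsf F=q\cdot\nabla_Y-\Omega^2Y_1\partial_{q_1}-Y_2\partial_{q_2},\qquad L_1=\partial_\theta-z\chi\,(Y_2\partial_{q_1}+Y_1\partial_{q_2})-q\cdot\nabla_q+\Delta_q.$$
Define
$$E_1=\tfrac12(\Omega^2Y_1^2+q_1^2),\qquad E_2=\tfrac12(Y_2^2+q_2^2),\qquad E_3=Y_1q_2-Y_2q_1.$$
Write $\equiv$ for equality modulo $\mathsf FQ_1$, where $Q_1$ is a quadratic form with smooth periodic coefficients. Applying $\mathsf F$ to $Y_1q_1$, $Y_2q_2$ and $Y_1Y_2$ shows that
$$q_1^2\equiv\Omega^2Y_1^2\equiv E_1,\qquad q_2^2\equiv Y_2^2\equiv E_2,\qquad Y_1q_2\equiv-Y_2q_1\equiv E_3/2.$$
With $h=\Omega'/\Omega$, it follows that
$$L_1E_1\equiv(h-1)E_1+\tfrac12z\chi E_3+1,\qquad L_1E_2\equiv-E_2-\tfrac12z\chi E_3+1,$$
$$L_1E_3\equiv-z\chi(E_1-E_2)-E_3.$$

We seek periodic functions $c_1,c_2,c_3$, with $c_3=0$ on $[0,\frac12]$, that solve
$$c_1'+(h-1)c_1-z\chi c_3=h,\qquad c_2'-c_2+z\chi c_3=0,\qquad c_3'-c_3+\tfrac12z\chi(c_1-c_2)=0. \tag{5}$$
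On $[0,\frac12]$ these equations say that $(e^{-\theta}\Omega c_1)'=e^{-\theta}\Omega'$ and that $e^{-\theta}c_2$ is constant. On $[\frac12,1]$ they say that $e^{-\theta}(c_1+c_2)$ is constant and that $e^{-\theta}(c_1-c_2,2c_3)$ rotates through the angle $z\pi$. Thus $c_3$ returns to zero, and $e^{-\theta}c_1$ and $e^{-\theta}c_2$ are exchanged when $z=1$.

Let $I=\int_0^1e^{-\theta}\Omega'=\int_0^1e^{-\theta}(\Omega-1)>0$. The following initial values give periodic solutions:
$$z=0:\quad c_1(0)=\frac{-I}{1-e^{-1}},\ \ c_2(0)=0;\qquad\quad z=1:\quad c_1(0)=\frac{-I}{1-e^{-2}},\ \ c_2(0)=\frac{c_1(0)}e.$$
Put $m_z=\int_0^1(c_1+c_2)$. Adding the first two equations in (5) and integrating gives $m_z=\int_0^1hc_1$. On the support of $h$, the two versions of $c_1$ differ by a nonzero multiple of $e^\theta/\Omega$. Since
$$\int_0^1e^\theta\,\frac{\Omega'}{\Omega^2}=-\int_0^1e^\theta\Big(1-\frac1\Omega\Big)\ne0,$$
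the numbers $m_0$ and $m_1$ are distinct absolute constants.

Choose a periodic $c_0$ with $c_0'=m_z-c_1-c_2$, and let $Q_0=c_0+\sum_{j=1}^3c_jE_j$. Then
$$\mathsf FQ_0=c_3(\Omega^2-1)Y_1Y_2=0.$$
By (5), $L_1Q_0=\Omega\Omega'Y_1^2+m_z-\mathsf FQ_1$ for some $Q_1$ independent of $R$ and $\omega$. Hence $Q=Q_0+Q_1/\omega$ satisfies, on $\{\mathcal E\le2R\}$,
$$|LQ-\partial_\theta\mathcal U-m_z|\lesssim R/\omega+R^{3/2}/\lambda\lesssim1/R.$$

**Concentration.** Let $\Xi=\lambda(x+p)+Q\,\vartheta(\mathcal E/R)$. We have $L[\lambda(x+p)]=\lambda^2-\partial_\theta\mathcal U$. Since $|Q|+|\nabla_qQ|^2\lesssim\mathcal E$, the errors introduced by the cutoff are $O(b)$. Thus
$$|L\Xi-\lambda^2-m_z|\le C/R+Cb.$$
By (4), for a large constant $C_1$ both processes
$$S_t^\pm=\pm\big(\Xi_t-(\lambda^2+m_z)t\big)+C_1N_t$$
have drift at most $a-b$, where $a=C/R$. Their quadratic variation rates are at most $M(a+b)$, with $M$ depending only on $R$.

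For large $T$, Lemma A.1 and Gaussian tails at time zero show that
$$\sup_{t\le T}\Big(|\Xi_t-(\lambda^2+m_z)t|+\mathcal E_t\Big)\le CT/R,$$
except with probability $C_Re^{-c_RT}$. On this event $|p_t-\lambda|\lesssim\sqrt T$. Also $|Q\,\vartheta(\mathcal E/R)|\lesssim R$. For $\beta$ large in terms of $R$, it follows that
$$\sup_{t\le T}|x_t-s_zt|\le\frac{CT}{R\lambda},\qquad s_z=\lambda+\frac{m_z}\lambda.$$
Now fix $R$ so large that $C/R<|m_0-m_1|/3$ and $s_z\in(0,3\lambda/2]$. This proves the first case.

**Construction for $G<R^3$.** Let $\varepsilon$ be a small constant. Take $\lambda=\min(G,\varepsilon^2)$, $\omega=1$, $U_0=0$ and $W=\cos(\lambda x)$. Define $\psi$ by $\psi(0)=0$ and
$$\psi'(r)=\int_0^\infty e^{-t+z(\cos r-\cos(r-t))}\,dt.$$
It solves $\psi''+(1+z\sin r)\psi'=1$. If $m_z$ now denotes the mean of the periodic function $\psi'$, then $\psi(r)=m_zr+O(1)$. Here $m_0=1$, and $m_1>1$ by Jensen's inequality.

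For $Z=\lambda(x+p)$ we have $L\psi(Z)=\lambda^2+O(\lambda^3|p|)$. Also $Lp^2\le6-p^2$. So Lemma A.1 applies to
$$\pm(\psi(Z_t)-\lambda^2t)+\varepsilon\lambda^2p_t^2$$
with $a=7\varepsilon\lambda^2$, $b_t=\varepsilon\lambda^2p_t^2/2$ and $M=C/\varepsilon$. Together with Gaussian tails at time zero, this gives
$$\sup_{t\le T}\Big(|\psi(Z_t)-\lambda^2t|+\varepsilon\lambda^2p_t^2\Big)\le C\varepsilon\beta,$$
except with probability $C_\varepsilon e^{-c_\varepsilon\beta}$. On this event $|\lambda p_t|\lesssim\sqrt\beta$. For large $\beta$ we get $|x_t-s_zt|\le C\varepsilon\lambda T$ with $s_z=\lambda/m_z$. Fix $\varepsilon$ so that $C\varepsilon<(1-1/m_1)/3$. ∎

### B.2 Hiding the clock

*Proof of Theorem 4.1.* **Construction.** Take the objects of Lemma B.1. For a large constant $C_2$, let
$$k=\Big\lceil\frac{C_2n}{\beta(1+G)}\Big\rceil.$$
Our hypotheses give $k\le n$ and $k\lesssim n/(\beta(1+G))$. For $\zeta\in\{0,1\}$ define
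$$\beta\ell(x,y;\zeta)=\frac\beta2-\vartheta\Big(\frac x{5\lambda T}\Big)\Big(\lambda x+\frac{x^2}{2T}\Big)+U_0+\zeta\,\frac nk\,\vartheta\Big(\frac x{2\lambda T}\Big)W.$$
The second term has size at most $60\lambda^2T=\beta/8$ and gradient $O(\lambda)=O(G)$. The last has size at most $\beta/4$ and gradient at most $\beta G/2$, by the choice of $C_2$. So $\ell$ is admissible for large $\beta_0$. Let $S_i$ consist of $i$ ones followed by $n-i$ zeros.

**Equilibrium mass of the modified region.** On $\{|x|\le5\lambda T\}$, each total potential equals $\beta/2-\lambda x+\omega^2|y|^2/2+O(1)$. Comparing with the slab $4.5\lambda T\le x\le5\lambda T$ gives
$$\pi^{S_i}(|x|\le4\lambda T)\le Ce^{-\lambda^2T/2}.$$
Outside $\{|x|\le4\lambda T\}$ all the equilibrium densities are proportional. Also $|U_{S_k}-U_{S_0}|\le|W|$. This proves part 1.

**Separation at time $T$.** Until $|x|$ reaches $2\lambda T$, the dynamics for $S_0$ and $S_k$ coincide with those for $V_0$ and $V_1$. Outside the exceptional events of Lemma B.1, this exit does not occur by time $T$. Comparing $x_T$ with $(s_0+s_1)T/2$ therefore distinguishes $S_0$ from $S_k$ with both error probabilities at most $Ce^{-c\beta}$.

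This proves part 2, and it shows that the position marginals are at distance $d_\Phi\ge c\sqrt\beta$. By the triangle inequality, some consecutive pair is at distance at least $c\sqrt\beta/k$. This is part 3. ∎

## Appendix C: The momentum-flip lemma

Throughout, $W\in C_b^\infty$ depends only on $x$, and $\eta=\|W\|_\infty+\|\nabla_xW\|_\infty$.

**Lemma C.1.** *Let $\rho$ be a weight and $b$ a solution on $[s,s+2]$. Put $\varphi=b_{s+2}-b_s$ and*
$$D=\int\Big(\frac{|\nabla\rho|^2+|J|^2}\rho+|\sigma|+\rho|\nabla b|^2\Big).$$
*Then*
$$\int\rho_s(1-\cos\varphi)\lesssim[D]_s,\qquad\left|\int_s^{s+2}\!\!\int\rho_t\,\nabla_xW\cdot\nabla b_t\,dt-\int W\rho_s\sin\varphi\right|\lesssim\eta[D]_s.$$

*Proof.* Replacing $\rho$ by $\rho+\delta$ and letting $\delta\downarrow0$, we may assume that $\rho$ is bounded away from zero. Put $\Psi=\sqrt\rho\,e^{ib}$. By (2),
$$\|\Psi_t-\mathsf R\Psi_t\|_2^2\lesssim D(t). \tag{6}$$

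**Doubling the time variable.** For $r\in[0,1]$ and any time-dependent $g$, write $g^+=g_{s+1+r}$ and $g^-=\mathsf Rg_{s+1-r}$. Since $\mathsf R$ anticommutes with $\mathsf H$,
$$(\partial_r+\mathsf H)\rho^\pm=\nabla^*J^\pm\pm\sigma^\pm,\qquad(\partial_r+\mathsf H)b^\pm=\pm\nabla^*\nabla b^\pm.$$
Define
$$m=\frac{2\rho^+\rho^-}{\rho^++\rho^-},\qquad\theta=b^+-b^-,\qquad\Theta=me^{i\theta},$$
$$\Gamma=\sum_\pm\Big(\frac{|\nabla\rho^\pm|+|J^\pm|}{\rho^\pm}+|\nabla b^\pm|\Big).$$
Because $m\le2\min(\rho^+,\rho^-)$, we have $\int m\Gamma^2\lesssim D^++D^-$.

The partial derivatives $m_\pm=\partial m/\partial\rho^\pm=2\big(\rho^\mp/(\rho^++\rho^-)\big)^2$ satisfy
$$m_\pm\le2,\qquad\rho^\pm m_\pm\le m,\qquad\rho^\pm|\nabla m_\pm|+|\nabla m|\lesssim m\Gamma.$$
The chain rule gives
$$(\partial_r+\mathsf H)\Theta=\sum_\pm m_\pm e^{i\theta}(\nabla^*J^\pm\pm\sigma^\pm)+i\Theta\,\nabla^*\nabla(b^++b^-).$$
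Multiply by $W$, integrate, and move each $\nabla^*$ across. It does not act on $W$. The resulting terms are bounded by $C\|W\|_\infty(m\Gamma^2+|\sigma^+|+|\sigma^-|)$. Also
$$\int W\,\mathsf H\Theta=-\int(p\cdot\nabla_xW)\,\Theta=-\int\nabla_xW\cdot\nabla\Theta.$$
Hence
$$\left|\frac d{dr}\int W\Theta-\int\nabla_xW\cdot\nabla\Theta\right|\lesssim\|W\|_\infty(D^++D^-). \tag{7}$$

**The two copies stay close.** Let $\Delta=|\Psi^+-\Psi^-|$, $A=(\rho^++\rho^-)/2$ and $\xi=\sqrt{\rho^+\rho^-}/A\in[0,1]$. Then
$$\tfrac12\Delta^2=A(1-\xi\cos\theta),\qquad A-\operatorname{Re}\Theta=A(1-\xi^2\cos\theta).$$
These two quantities are within a factor of two of each other. By (7) with $W=1$ and the equation for $\rho^\pm$, the $r$-derivative of $\int(A-\operatorname{Re}\Theta)$ is $O(D^++D^-)$. Its value at $r=0$ is $O(D(s+1))$ by (6). Therefore
$$\int\Delta^2\lesssim[D]_s\qquad(0\le r\le1). \tag{8}$$
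Taking $r=1$ and using (6) gives $\|\Psi_{s+2}-\Psi_s\|_2^2\lesssim[D]_s$. The first claim follows from
$$\sqrt{\rho_s}\,|1-e^{i\varphi}|\le2|\Psi_{s+2}-\Psi_s|. \tag{9}$$

**The response term.** We have
$$\Delta^2=\big(\sqrt{\rho^+}-\sqrt{\rho^-}\big)^2+\sqrt{\rho^+\rho^-}\,|1-e^{i\theta}|^2.$$
Since $m\le\sqrt{\rho^+\rho^-}$, this gives $\sqrt m\,|1-e^{i\theta}|\le\Delta$. Combining with $\rho^\pm-m=\pm\rho^\pm(\rho^+-\rho^-)/(\rho^++\rho^-)$ gives $|\rho^\pm-m\cos\theta|\lesssim\sqrt{\rho^\pm}\,\Delta$. Now
$$\operatorname{Im}\nabla\Theta=m\cos\theta\,(\nabla b^+-\nabla b^-)+\sin\theta\,\nabla m,$$
so Cauchy–Schwarz and (8) yield
$$\int\big|\operatorname{Im}\nabla\Theta-\rho^+\nabla b^++\rho^-\nabla b^-\big|\lesssim[D]_s+D^++D^-.$$
Note that $-\rho^-\nabla b^-=\mathsf R(\rho\nabla b)_{s+1-r}$. At $r=0$, $\operatorname{Im}\Theta$ is odd in $p$. Integrating the imaginary part of (7) over $r$ therefore gives
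$$\int_s^{s+2}\!\!\int\rho_t\,\nabla_xW\cdot\nabla b_t\,dt=\int W\operatorname{Im}\Theta\big|_{r=1}+O(\eta[D]_s).$$

**Removing the flip.** We make three replacements in the last integral, each at a cost $O(\eta[D]_s)$.

First, $|m-\sqrt{\rho^+\rho^-}|\le\Delta^2/2$. So $\Theta|_{r=1}$ can be replaced by $\overline{\mathsf R\Psi_s}\,\Psi_{s+2}$.

Second, $W$ is even in $p$, so
$$\int W\,\overline{(\Psi_s-\mathsf R\Psi_s)}\,\Psi_{s+2}=\frac12\int W\,\overline{(\Psi_s-\mathsf R\Psi_s)}\,(\Psi_{s+2}-\mathsf R\Psi_{s+2}).$$
By (6), $\mathsf R\Psi_s$ can be replaced by $\Psi_s$. The integral becomes $\int W\sqrt{\rho_s\rho_{s+2}}\sin\varphi$.

Third, (9) and $|\sqrt{\rho_{s+2}}-\sqrt{\rho_s}|\le|\Psi_{s+2}-\Psi_s|$ allow us to replace $\rho_{s+2}$ by $\rho_s$. ∎

We also need a version in which the scale of the phase depends on the state.

**Lemma C.2.** *Let $\rho$ be a weight such that $J$ and $\sigma$ vanish where $\rho$ does. Let $f,\tau$ be solutions, with $\tau>0$ where $\rho>0$. Put $u=f_{s+2}-f_s$ and*
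$$D=\int\Big(\frac{|\nabla\rho|^2+|J|^2}\rho+|\sigma|+\rho\,\frac{|\nabla f|^2+|\nabla\tau|^2}{\tau^2}\Big).$$
*Then*
$$\int\rho_s\frac{u^2}{\tau_s^2+u^2}\lesssim[D]_s, \tag{10}$$
$$\left|\int_s^{s+2}\!\!\int\frac{\rho_t}{\tau_t}\,\nabla_xW\cdot\nabla f_t\,dt-\int W\rho_s\frac{\tau_su}{\tau_s^2+u^2}\right|\lesssim\eta[D]_s. \tag{11}$$

*Proof.* For $y>0$ let $g(\tau)=\tau e^{-y\tau}$. Apply Lemma C.1 to the weight $\rho g(\tau)$ and the solution $yf$. The flux and source of this weight are
$$J_y=gJ+\rho g'\nabla\tau,\qquad\sigma_y=g\sigma+g'\nabla\tau\cdot(J+\nabla\rho)+\rho g''|\nabla\tau|^2.$$
For $j=1,2$ we have $|g^{(j)}|\le g\,(1+y\tau)^j/\tau^j$. So the integrand defining the new $D$ is at most $Cg\,(1+y\tau)^2$ times the integrand in the statement. Integrate both conclusions of Lemma C.1 over $y\in(0,\infty)$, using
$$\int g\,(1+y\tau)^2\,dy=5,\qquad\int gy\,dy=\frac1\tau,$$
$$\int g\sin(yu)\,dy=\frac{\tau u}{\tau^2+u^2},\qquad\int g\,(1-\cos yu)\,dy=\frac{u^2}{\tau^2+u^2}.\qquad∎$$

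## Appendix D: The time-regularity lemma

For $\Lambda\ge0$ and $K\ge2$, set
$$\kappa=\sqrt{(\Lambda+K)/K},\qquad q=8K\kappa^2=8(\Lambda+K). \tag{12}$$

**Lemma D.1.** *There is an absolute constant $C_0\ge1$ such that the following holds for $t\ge t_0:=C_0q$. Let $h\in C_b^\infty$ satisfy $e^{-K}\le h\le1$, and let $v\le e^\Lambda$ be a probability density with respect to $\pi$. Put $u=P_th-P_{t+2}h$ and $F=\int vP_{t+2}h$. Then*
$$\int v|u|\lesssim\frac{Fq}{\kappa t},\qquad\int v\,\mathbf 1\Big\{|u|>\frac2\kappa P_{t+2}h\Big\}\le Fe^{-q}\Big(\frac{t_0}t\Big)^2.$$

*Proof.* For $s\le-2$, consider the solutions
$$f_s=P_{-s}h,\qquad u_s=f_{s+2}-f_s,\qquad w_s=\tfrac12(f_s+f_{s+2}).$$
Fix a sign $\varsigma$, write $\varepsilon=1/K$, and define
$$\xi=\tfrac12(\varsigma u)_+\,w^{\varepsilon-1}\in[0,1],\qquad\rho=\Big(\frac{\kappa^2\xi^2}{1+\kappa^2\xi^2}\Big)^q,\qquad\tau=\frac w\kappa+\varsigma u.$$

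**Dissipation.** The function $\rho$ is $C^2$ in $(u,w)$. By the chain rule it is a weight with $J=\nabla\rho$, and $\sigma$ is its Hessian in $(u,w)$ evaluated on $(\nabla u,\nabla w)$. Where $\rho>0$, put
$$X=\frac{\nabla u}u,\qquad Y=\frac{\nabla w}w,\qquad Z=\nabla\log\xi=X-(1-\varepsilon)Y.$$
As a function of $\log\xi$, $\log\rho$ has first derivative
$$\alpha=\frac{2q}{1+\kappa^2\xi^2}\ge8K\ge16,$$
and second derivative at least $-2\alpha$. Therefore
$$\begin{aligned}\sigma/\rho&\ge(\alpha^2-2\alpha)|Z|^2+\alpha\big(-|X|^2+(1-\varepsilon)|Y|^2\big)\\&\ge(\alpha^2-3\alpha)|Z|^2-2\alpha|Z||Y|+\tfrac12\alpha\varepsilon|Y|^2\\&\ge\tfrac14\big(\alpha^2|Z|^2+\alpha\varepsilon|Y|^2\big).\end{aligned}$$
The last step uses $2\alpha|Z||Y|\le\alpha^2|Z|^2/2+2|Y|^2$ and $\alpha\varepsilon\ge8$.

Where $\rho>0$ we also have $\tau\ge w(\kappa^{-1}+\xi)$ and $\tau\ge|u|$. Hence
$$\frac{|\nabla\rho|^2}{\rho^2}=\alpha^2|Z|^2,\qquad\frac{|\nabla w|^2}{\tau^2}\le\frac{\alpha\varepsilon}{16}|Y|^2,\qquad\frac{|\nabla u|^2}{\tau^2}\le2|Z|^2+2|Y|^2.$$
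Let $M(s)=\int\rho_s\le1$, so that $M'=\int\sigma\ge0$. Since $f=w-u/2$, the quantity $D$ of Lemma C.2 satisfies $D\lesssim M'$.

**Decay.** Apply (10) and (11) with $W=1$. The function $u$ has one sign where $\rho>0$, so adding the two bounds gives
$$[M']_s\gtrsim\int\rho_s\frac{|u_s|}{\tau_s+|u_s|}\ge\int\rho_s\frac{\kappa\xi_s}{1+2\kappa\xi_s}\ge\frac13\int\rho_s^{1+1/(2q)}\ge\frac13M(s)^{1+1/(2q)}.$$
Integrate over $[s,s+1]$ and use monotonicity. For $s\le-5$,
$$M(s+3)\ge M(s)+cM(s)^{1+1/(2q)}.$$
If $M(s)>0$, then $y=M^{1/(2q)}\le1$ satisfies $y(s+3)\ge y(s)(1+cy(s)/q)$, and so
$$1/y(s)\ge1/y(s+3)+c/q.$$
Iterating gives $y(-t-2)\lesssim q/t$, which also holds if $M(-t-2)=0$.

From now on take $s=-t-2$. Since $w^\varepsilon\ge1/e$, combining the two signs gives
$$\|r\|_{2q}\le\frac{C_1q}t,\qquad r=\min\Big\{1,\frac{\kappa|u|}{2w}\Big\},$$
for an absolute constant $C_1\ge1$.

**Change of measure.** Set $C_0=2eC_1$. Markov's inequality and $F\ge e^{-K}$ give
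$$\int v\,\mathbf 1\{r>\tfrac12\}\le e^{\Lambda-2q}(t_0/t)^{2q}\le Fe^{-q}(t_0/t)^2.$$
Where $r\le\frac12$, we have $f\ge w/2$ and $|u|\le4rf/\kappa\le2f/\kappa$. This proves the second claim. Hölder's inequality gives
$$\int vfr\le F\,(e^\Lambda/F)^{1/(2q)}\,\|r\|_{2q}\lesssim Fq/t.$$
The first claim follows, because $|u|\le1$ on $\{r>\frac12\}$ and $e^{-q}\le1/\kappa$. ∎

## Appendix E: Proof of the privacy-guarantee theorem

For $v,f\in C_b^\infty$, put $v_s=P_s^*v$ and $f_s=P_{T-s}f$. Define
$$A(s)=\int v_s\,\nabla_xW\cdot\nabla f_s,\qquad\mathcal A(v,f)=\int_0^TA(s)\,ds.$$

**Proposition E.1.** *Let $v\le e^\Lambda$ be a probability density bounded away from zero, and let $e^{-K}\le f\le1$ with $K\ge2$. Put $F=\int vP_Tf$. Then*
$$|\mathcal A(v,f)|\lesssim\eta F\sqrt{K(\Lambda+K)}.$$

*Proof.* Replace $W$ by $\frac34+W/(4\eta)$ and $K$ by $K+1$. We may then assume that $\frac12\le W\le1$, $|\nabla_xW|\le1$ and $f\ge2e^{-K}$. In the notation (12), the goal is $|\mathcal A|\lesssim Fq/\kappa$.

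**Entropy budget.** By (3), $\int v_sf_s=F$ for all $s$, and
$$\frac d{ds}\int v_sf_s\log f_s=\int v_s\frac{|\nabla f_s|^2}{f_s},\qquad\frac d{ds}\int f_sv_s\log v_s=-\int f_s\frac{|\nabla v_s|^2}{v_s}.$$
Jensen's inequality gives $\int fv_T\log v_T\ge F\log(F/\!\int\! f)\ge-KF$. Hence
$$\int_0^T\!\!\int v_s\frac{|\nabla f_s|^2}{f_s}\,ds\le KF,\qquad\int_0^T\!\!\int f_s\frac{|\nabla v_s|^2}{v_s}\,ds\le(\Lambda+K)F. \tag{13}$$
By Cauchy–Schwarz, every interval $I\subset[0,T]$ satisfies
$$\int_I|A(s)|\,ds\le F\sqrt{K|I|}. \tag{14}$$
This proves the claim if $T\le4t_0$. Assume $T>4t_0$, and put $T_1=T-t_0-2\ge T/2$.

**Reduction to time increments.** Apply Lemma C.2 with $\rho_s=v_sf_s$ and $\tau_s=f_s/\kappa$. By (3) and (13), $\int_0^TD\lesssim Fq$. Write $u_s=f_{s+2}-f_s$. At time $s$,
$$\rho\,\frac{\tau u}{\tau^2+u^2}=\kappa vu-\kappa vu\,\frac{u^2}{\tau^2+u^2}.$$
Where $|u|\le2\tau$, we have $\kappa v|u|\le2\rho$, so (10) controls the last term. Elsewhere we use $|u|\le1$ and the second claim of Lemma D.1. For $s\le T_1$, inequality (11) thus gives
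$$\left|\int_s^{s+2}A(t)\,dt-\int Wv_su_s\right|\lesssim\frac{[D]_s}\kappa+Fe^{-q}\Big(\frac{t_0}{T-s-2}\Big)^2.$$
Integrate over $s\in[0,T_1]$, and use (14) on $[0,2]$ and $[T_1,T]$. This yields
$$2\mathcal A(v,f)=\int_0^{T_1}\!\!\int Wv_su_s\,ds+O(Fq/\kappa).$$

**Early times.** For $s\le T/2$, Lemma D.1 gives $\int v_s|u_s|\lesssim Fq/(\kappa T)$. These times contribute $O(Fq/\kappa)$.

**Late times.** For $T/2\le s\le T_1$, put $h=Wf_{s+2}$ and $a(s)=\int Wv_sf_s\in[0,F]$. Then
$$\int Wv_su_s=a(s+2)-a(s)+\int v\,(P_sh-P_{s+2}h).$$
The difference of the first two terms integrates to at most $2F$ in absolute value. We have $e^{-K}\le h\le1$ and $\int vP_{s+2}h=a(s+2)\le F$. So Lemma D.1 bounds the last term by $CFq/(\kappa T)$. These times also contribute $O(Fq/\kappa)$. ∎

*Proof of Theorem 4.2.* **Regularization.** Convolve $U$ and $\hat U$ with the same smooth mollifier. This makes them $C_b^\infty$ and preserves all the bounds in the statement. Their gradients converge pointwise and boundedly as the mollifier shrinks. By Girsanov's theorem and Pinsker's inequality, the laws at time $T$ converge in total variation. It therefore suffices to treat $U,\hat U\in C_b^\infty$.

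By approximation in $L^1(\nu_T^U+\nu_T^{\hat U})$, it also suffices to use tests $f\in C_b^\infty$ with values in a compact subset of $(0,1)$.

**Interpolation.** Let $W=\hat U-U$ and $U_z=U+zW\in[0,\beta]$ for $z\in[0,1]$. Let $F(z)$ be the expectation of $f$ under $\nu_T^{U_z}$. Fix $z$ and use the semigroup of $U_z$. The initial density $v=d\nu/d\pi^{U_z}$ is proportional to $e^{U_z}$. Hence $v\le e^\beta$ and $\sup v\le e^\beta\inf v$. Duhamel's formula gives
$$F'(z)=-\mathcal A(v,f).$$
Replacing $f$ by $1-f$ if necessary, assume $F=F(z)\le\frac12$. Put $K=\log(4/F)>2$. We claim that
$$|F'(z)|\lesssim\eta F\sqrt{(1+\beta)K}. \tag{15}$$

**The case $K\le\beta+2$.** The test $(f+F)/2$ takes values in $[e^{-K},1]$, has expectation $F$, and halves $\mathcal A$. Proposition E.1 gives (15).

**The case $K>\beta+2$.** We exchange the roles of the density and the test. By (3),
$$\frac d{ds}\int Wv_sf_s=\int v_s\nabla_xW\cdot\nabla f_s+\int f_s\nabla_xW\cdot\nabla v_s.$$
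Since $P_t^*=\mathsf RP_t\mathsf R$, the last term integrates over $[0,T]$ to $-\mathcal A(\mathsf Rf,\mathsf Rv)$. Therefore
$$|\mathcal A(v,f)-\mathcal A(\mathsf Rf,\mathsf Rv)|\le2\eta F.$$
We have $\int f\ge e^{-\beta}F$, so the density $\mathsf Rf/\!\int\! f$ is at most $e^{\beta+K}$. The test $\mathsf Rv/\sup v$ takes values in $[e^{-\beta-2},1]$. Apply Proposition E.1 to this pair and undo both normalizations:
$$|\mathcal A(\mathsf Rf,\mathsf Rv)|\lesssim\eta F\sqrt{(\beta+2)(2\beta+K+2)}.$$
This proves (15).

**Conclusion.** The Gaussian Mills ratio bounds give $F\sqrt{\log(4/F)}\lesssim\Phi'(\Phi^{-1}(F))$ for $F\le\frac12$. By (15),
$$\Big|\frac d{dz}\Phi^{-1}(F(z))\Big|\lesssim\eta\sqrt{1+\beta}.$$
Integrate over $z\in[0,1]$ and take the supremum over $f$. Undoing the friction scaling turns $\eta$ into $\|\hat U-U\|_\infty+\gamma^{-1}\|\nabla_x\hat U-\nabla_xU\|_\infty$. ∎
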